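# The Price of a Missing Query Set: Minimax Transfer Error Bounds for Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Support/query training on $n$ episodes admits a transfer error bound of $O(1/\sqrt n)$. Bounds for traditional meta learning contain a further term that vanishes only with the episode size $m$. We ask how much of this difference any method without query samples must pay. For tasks supported on at most $d\ge4m$ examples, and $\ln n\le 5m^2/d$, the minimax error of estimating the $m$-shot transfer error from episodes of size $m$ is, up to constant factors,
$$n^{-1/2}\exp\Big(\Theta\big(\sqrt{d\ln^3n}\,/\,m\big)\Big).$$
For larger $n$ it levels off at $\exp(-\Theta(m^2/d))$. Thus the rate $O(1/\sqrt n)$ survives without a query set if and only if $d\ln^3n=O(m^2)$. We also obtain matching bounds when the test tasks have more than $m$ shots. The upper bounds use a signed average of padded episodes and give high-probability guarantees for stable meta algorithms. The lower bounds combine secret sharing with a Blaschke product.

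## 1 Introduction

A meta learning algorithm receives episodes from $n$ tasks and returns an inner-task algorithm, which is judged by its transfer error on a new task. In support/query (S/Q) training, $K$ of the $m$ samples in an episode are used for adaptation and the rest for evaluation. Chen et al. [9] and Guan, Liu and Lu [12] proved bounds of $O(1/\sqrt n)$ for this strategy. The corresponding traditional bound is $O(\beta+1/\sqrt n)$, where $\beta$ is the stability of the inner-task algorithm [14]. Remark 6 of [12] reads the absence of $\beta$ as an advantage of the S/Q strategy.

The two bounds, however, concern different quantities. The S/Q bound is for $K<m$ shots, so each episode contains an unbiased estimate of the transfer error. The traditional bound is for $K=m$ shots, so each episode is one sample short. *How accurately can the transfer error be determined when the episodes leave no room for a query?* If a better estimator removes $\beta$, that term comes from the training strategy. Otherwise it is the cost of missing information.

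We answer this question for tasks supported on at most $d$ examples, which may differ from task to task. We consider the few-shot regime $d\ge4m$, in which an episode is too short to learn its task. The answer depends on
$$r=K+1-m\qquad\text{and}\qquad\lambda=m^2/d.$$
Here $r$ is the number of missing samples, and $\lambda$ is the order of the number of repeats in an episode from a uniform task.

We make three contributions. **(1)** We construct a query-free episodic loss with exponentially small bias, and derive a transfer error bound for stable meta algorithms. **(2)** We determine the minimax error for every $r\ge1$, up to constants in the factor and in the exponent. In particular, it is $O(1/\sqrt n)$ exactly when $r^2\ln^3n=O(\lambda)$. **(3)** We identify the optimal replacement for the term $\beta$. It is unavoidable when $d\gtrsim m^2$, and shrinks to $\beta e^{-\Theta(\lambda)}$ given enough episodes.

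## 2 Related Work

**Generalization Bounds for Meta Learning.** Stability bounds for transfer error begin with Maurer [14] and were extended to S/Q training in [9, 12]. The observation in [12] that an episode can be treated as a single sample gives access to the single-task bound of [6], whose logarithmic factor was removed in [16]. Bai et al. [3] compare particular split and non-split objectives in a linear model. Cao et al. [8] study mismatched shot numbers for prototypical networks. These works do not determine what an arbitrary estimator can achieve without queries.

**Sample Amplification and Extrapolation.** The closest work is sample amplification [1, 2]. On $d$ points, $m$ samples can be turned into $m+\Theta(m/\sqrt d)$ samples at constant total variation error. The method is to pad the sample with draws from a pilot estimate and shuffle. We borrow this construction and the $\chi^2$ calculation behind it. Used directly, it gives error $O(n^{-1/2}+r/\sqrt\lambda)$ in our problem. Its optimality does not carry over, because an average over many episodes can tolerate negative weights.

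Cancelling bias with such weights is the idea of Richardson extrapolation and the higher-order jackknife; see [13]. Related problems include predicting unseen species [11] and learning a population of coins [18], which is the case of two outcomes. Our weights come from the Coppersmith–Rivlin inequality [10], combined with Chebyshev's growth bound as in [7]. The lower bound uses Shamir's secret sharing [17] and a Blaschke product construction in the spirit of Newman [15].

## 3 Problem Formulation

Let $\mathcal Z$ be a sample space, $\mathcal H$ a hypothesis space, and $f:\mathcal H\times\mathcal Z\to[0,1]$ a loss. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Throughout, $n\ge2$.

**Meta Learning.** An environment $\tau$ is a distribution over tasks $D\in\mathcal M_1(\mathcal Z)$. An episode is generated by $D\sim\tau$ and $S\sim D^m$. The meta-sample $\mathbf S=(S_1,\dots,S_n)$ consists of independent episodes. The transfer error of an inner-task algorithm $A:\mathcal Z^K\to\mathcal H$ is
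$$er(A,\tau)=\mathbb E_{D\sim\tau}\int h_A\,dD^N,\qquad h_A(z_1,\dots,z_N)=f\big(A(z_1,\dots,z_K),z_N\big),$$
where $N=K+1$. S/Q training requires $N\le m$. We study $r=N-m\ge1$.

**Minimax Error.** Let $\mathcal T_d$ be the set of environments whose tasks are supported on at most $d$ points. Define
$$\mathcal E=\sup_{\mathcal Z,f,A}\ \inf_{\hat e}\ \sup_{\tau\in\mathcal T_d}\mathbb E\,\big|\hat e(\mathbf S)-er(A,\tau)\big|.$$
The estimator $\hat e$ may depend on $A$ and $f$ in any way. The quantity $\mathcal E$ is nonincreasing in $n$ and nondecreasing in $r$.

**Uniform Stability.** A meta algorithm $\mathbf A$ is $\gamma$-stable if replacing one episode changes $h_{\mathbf A(\mathbf S)}$ by at most $\gamma$ at every point. This is Definition 2 of [12] with one query. An inner-task algorithm is $\beta$-stable if replacing one support sample changes $h_A$ by at most $\beta$. We use the following known result, with episodes as samples.

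**Theorem 1** ([16, Corollary 1]). *Let an episodic loss $\mathbf l$ take values in an interval of length $B$. Suppose that replacing one episode of $\mathbf S$ changes $\mathbf l(\mathbf A(\mathbf S),S)$ by at most $\gamma'$ for every $S$. Then, with probability at least $1-\delta$,*
$$\Big|\mathbb E_S\,\mathbf l(\mathbf A(\mathbf S),S)-\frac1n\sum_{i=1}^n\mathbf l(\mathbf A(\mathbf S),S_i)\Big|\lesssim\gamma'\ln\frac e\delta+B\sqrt{\frac{\ln(e/\delta)}n}.$$

## 4 Transfer Error Bounds without Query Samples

### 4.1 Pseudo Code of the Query-Free Episodic Loss

Fix integers $\ell,J$ with $1\le r,\ell\le J$. Let $w_r,\dots,w_{r+J}$ minimize $B=\sum_j|w_j|$ subject to
$$\sum_{j=r}^{r+J}w_jP(j)=P(0)\quad\text{for every polynomial $P$ of degree at most }\ell.\tag{1}$$
This linear program involves neither the data nor the algorithm.

> **Algorithm 1** Signed padding of an episode $S=(z_1,\dots,z_m)$
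>
> 1. Compute a pilot distribution $Q$ from the first $m_1=\lfloor m/2\rfloor$ samples.
> 2. Draw $j\in\{r,\dots,r+J\}$ with probability $|w_j|/B$.
> 3. Keep $z_1,\dots,z_{N-j}$ and append $j$ independent draws from $Q$.
> 4. Shuffle the last $N-m_1$ positions uniformly, and call the result $\tilde S$.
> 5. Return $B\operatorname{sign}(w_j)\,h_A(\tilde S)$.

Let $\mathbf l^\circ(A,S)$ be the expected output given $S$. It takes values in an interval of length $B$. Step 5 is a multiple of an ordinary S/Q loss, so it can be used in episode-level SGD.

### 4.2 Bias and High Probability Bounds

Write $\mathsf H^2(Q,D)=\int(\sqrt{dQ}-\sqrt{dD})^2$.

**Theorem 2.** *There is a universal $c_0\in(0,1/2)$ with the following property. Let $1\le r,\ell\le J$, and suppose that one of two conditions holds:*

**(1)** *$\tau\in\mathcal T_d$, $Q$ is the empirical distribution, and $J\le c_0m\sqrt{\ell/(d+\ell)}$;*

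**(2)** *for some $s\ge\ell$, every task satisfies $\mathbb P[\mathsf H^2(Q,D)>s/m]\le e^{-\ell}$, and $J\le c_0m\ell/s$.*

*Then, for every inner-task algorithm $A$,*
$$\big|\mathbb E_S\,\mathbf l^\circ(A,S)-er(A,\tau)\big|\le3Be^{-\ell},\qquad B\le C\exp\Big(\frac{C\ell^2}J+2\ell\sqrt{\frac rJ}\Big).$$

**Theorem 3.** *Assume the conditions of Theorem 2 with $\ell=\lceil\ln n\rceil$, and let $\mathbf A$ be $\gamma$-stable. With probability at least $1-\delta$,*
$$\Big|er(\mathbf A(\mathbf S),\tau)-\frac1n\sum_{i=1}^n\mathbf l^\circ(\mathbf A(\mathbf S),S_i)\Big|\lesssim B\Big(\gamma\ln\frac e\delta+\sqrt{\frac{\ln(e/\delta)}n}\Big).$$

**Remark 1.** If $J\ge r\ell^2$, then $B\lesssim1$. Theorem 3 then matches the S/Q bound, with no query set and no stability assumption on the inner-task algorithm. Under condition (1) with $d\ge4m$, such a $J$ exists when $r^2d\ln^3n\le cm^2$.

**Remark 2.** Condition (2) covers continuous tasks. A family of Hellinger metric dimension $p$ has pilots with $s\lesssim p+\ell$ [4]. For such a family, $B\lesssim1$ is attainable when $r(p+\ln n)\ln n\le cm$. We do not claim that this condition is optimal.

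## 5 Minimax Bounds for the Transfer Error

### 5.1 Matching Lower and Upper Bounds

**Theorem 4.** *Let $d\ge4m$ and $r\ge1$. Put $\lambda=m^2/d$, $x=\sqrt{\ln^3n/\lambda}$ and $\psi=x+\sqrt{rx}$.*

**(1)** *If $\ln n\le5\lambda$, then*
$$c\min\Big\{1,\frac{e^{c\psi}}{\sqrt n}\Big\}\le\mathcal E\le C\min\Big\{1,\frac{e^{C\psi}}{\sqrt n}\Big\}.$$

**(2)** *If $\ln n>5\lambda$, then $\mathcal E\ge\frac14e^{-2\lambda}$. Moreover, $\mathcal E\le Ce^{-c\lambda}$ when $r\le c\lambda$, and $\mathcal E\ge\frac18$ when $r\ge4\lambda$.*

*Consequently, along any sequence of parameters with $n\to\infty$, we have $\mathcal E=O(1/\sqrt n)$ if and only if $r^2d\ln^3n=O(m^2)$.*

**Remark 3.** For $K=m$ there are three phases. The missing query costs a constant factor until $\ln n\asymp\lambda^{1/3}$. Its price then grows as $\exp(\Theta(\sqrt{\ln^3n/\lambda}))$ until $\ln n\asymp\lambda$. Beyond that point the error stays at $e^{-\Theta(\lambda)}$.

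**Remark 4.** Each lower bound uses two environments. Add a second inner-task algorithm whose loss is constant, midway between the two transfer errors. The same lower bounds, up to a factor of two, then hold for the excess transfer error of any rule that chooses between the two algorithms.

### 5.2 Stable Inner-Task Algorithms

Let $\mathcal E_\beta$ be defined like $\mathcal E$, with the supremum restricted to $\beta$-stable inner-task algorithms.

**Theorem 5.** *For $K=m$ and $0<\beta\le1$, we have $\mathcal E_\beta\asymp n^{-1/2}+\beta\,\mathcal E$.*

**Remark 5.** When $d\ge4m^2$, Theorem 4 gives $\mathcal E\asymp1$. The traditional rate $\beta+n^{-1/2}$ is then optimal over all estimators. When $4m\le d\ll m^2$ and $n\to\infty$, the coefficient of $\beta$ tends to zero.

## 6 Conclusion and Future Work

For few-shot tasks with bounded support, a query set is needed for the rate $O(1/\sqrt n)$ exactly when $d\ln^3n/m^2$ is unbounded. The bounds are worst-case over inner-task algorithms and sample spaces. They use i.i.d. sampling within a task, as in [12], and do not apply to sampling without replacement. We have not determined the constants in the exponent, and we prove no matching lower bound for $d<4m$. It also remains open whether specific algorithms such as MAML pay the full price.

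# APPENDIX

## A Proof of the Transfer Error Bounds

### A.1 The Weights

**Lemma A.1** ([10]). *If a polynomial of degree at most $\ell\le J$ is bounded by $1$ in absolute value on $\{0,\dots,J\}$, then it is bounded by $Ce^{C\ell^2/J}$ on $[0,J]$.*

**Lemma A.2.** *The constraints (1) are feasible, and $1\le B\le C\exp(C\ell^2/J+2\ell\sqrt{r/J})$.*

*Proof.* Let $\deg P\le\ell$ and $|P|\le1$ on $\{r,\dots,r+J\}$. Outside an interval, no polynomial of degree at most $\ell$ and sup norm one grows faster than the Chebyshev polynomial $T_\ell$. Lemma A.1 therefore gives
$$|P(0)|\le Ce^{C\ell^2/J}\,T_\ell(1+2r/J)\le Ce^{C\ell^2/J}e^{2\ell\sqrt{r/J}}.$$
Since $\ell\le J$, the map $(P(j))_j\mapsto P(0)$ is a well-defined linear functional on a subspace of $(\mathbb R^{J+1},\|\cdot\|_\infty)$. A norm-preserving extension gives the weights. Taking $P=1$ shows $B\ge1$. □

### A.2 The Pilot

For a signed measure $E$, define
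$$\|E\|_{D,\ell}=\inf\Big\{\frac{\|g\|_{L^2(D)}}{\sqrt{\ell m}}+\frac{\|\sigma\|_1}{\ell}\ :\ E=gD+\sigma\Big\},$$
where $\|\sigma\|_1$ is the total mass of $|\sigma|$.

**Lemma A.3.** *Under either condition of Theorem 2, $\mathbb P\big[\|Q-D\|_{D,\ell}>1/(30J)\big]\le e^{-\ell}$.*

*Proof.* Under condition (1), duality of norms on the finite support of $D$ gives
$$Z:=\|Q-D\|_{D,\ell}=\sup\Big\{\int\varphi\,d(Q-D):\ \|\varphi\|_{L^2(D)}\le v,\ \|\varphi\|_\infty\le b\Big\},$$
with $v=(\ell m)^{-1/2}$ and $b=1/\ell$. By Cauchy–Schwarz, $\mathbb EZ\le v\sqrt{\mathbb E\chi^2(Q\|D)}\le v\sqrt{d/m_1}$. Talagrand's inequality in the form of [5] states that such a supremum satisfies
$$Z\le2\mathbb EZ+C\big(v\sqrt{t/m_1}+bt/m_1\big)$$
with probability at least $1-e^{-t}$. Taking $t=\ell$ gives $Z\lesssim m^{-1}\sqrt{(d+\ell)/\ell}$, which suffices for small $c_0$.

Under condition (2), let $q,p$ be densities of $Q,D$, and split $Q-D$ according to whether $q\le4p$. On that set, $(q-p)^2/p\le9(\sqrt q-\sqrt p)^2$. On its complement, $0\le q-p\le3(\sqrt q-\sqrt p)^2$. If $\mathsf H^2\le s/m$, it follows that
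$$\|Q-D\|_{D,\ell}\le\frac{3\mathsf H}{\sqrt{\ell m}}+\frac{3\mathsf H^2}\ell\le\frac{6s}{m\ell}.$$
This suffices for $c_0\le1/180$. □

### A.3 Proof of Theorems 2 and 3

**Proof of Theorem 2.** Lemma A.2 bounds $B$. Fix $D$ and condition on the first $m_1$ samples. Put $\nu=N-m_1$, so that $\nu\ge m/2$ and $\nu\ge r+J$. Let $\bar h:\mathcal Z^\nu\to[0,1]$ be $h_A$ with these samples inserted, symmetrized in its remaining arguments. With $E=Q-D$, define
$$u(j)=\int\bar h\,d(Q^j\otimes D^{\nu-j})=\sum_{l=0}^\nu\binom jl a_l,\qquad a_l=\int\bar h\,d(E^l\otimes D^{\nu-l}).$$
The conditional mean of $\mathbf l^\circ$ is $\sum_jw_ju(j)$. The mean of $u(0)$ over the first $m_1$ samples is $\int h_A\,dD^N$.

Take any decomposition $E=gD+\sigma$, and set $\chi=\|g\|_{L^2(D)}$ and $b=\|\sigma\|_1$. Since $E(\mathcal Z)=0$, we have $|\int g\,dD|\le b$. Moving this mean into $\sigma$, we may assume that $g$ is centered, $\|g\|_{L^2(D)}\le\chi$ and $\|\sigma\|_1\le2b$.

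Expand $E^l$ and consider a term with $i$ factors $gD$. Integrating against the $l-i$ factors $\sigma$ leaves a symmetric function of $\nu-l+i$ variables, bounded by $(2b)^{l-i}$. By symmetry, we may replace $g(y_1)\cdots g(y_i)$ by its average over all $i$-subsets of these variables. The products for different subsets are orthogonal, so this average has $L^2$ norm at most
$$\chi^i\binom{\nu-l+i}{i}^{-1/2}\le\chi^i(l/\nu)^{i/2}.$$
Here we used $(\nu-l+i)/i\ge\nu/l$ for $1\le i\le l$. Summing the terms gives $|a_l|\le(2b+\chi\sqrt{l/\nu})^l$.

By (1), the terms with $l\le\ell$ cancel in $\sum_jw_ju(j)-u(0)$. For $l>\ell$ and $j\le2J$,
$$\binom jl|a_l|\le\Big(\frac{4eJb}{l}+\frac{2eJ\chi}{\sqrt{l\nu}}\Big)^l\le\Big(4eJ\Big[\frac b\ell+\frac\chi{\sqrt{\ell m}}\Big]\Big)^l.$$
Take the infimum over decompositions. If $\|E\|_{D,\ell}\le1/(30J)$, the result is at most $e^{-l}$, so the conditional bias is at most $B\sum_{l>\ell}e^{-l}\le Be^{-\ell}$. Otherwise the conditional bias is at most $B+1\le2B$, and by Lemma A.3 this case has probability at most $e^{-\ell}$. Averaging over the pilot and over $D$ completes the proof. □

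**Proof of Theorem 3.** The loss $\mathbf l^\circ(A,S)$ integrates $h_A$ against a signed measure of mass at most $B$ that does not depend on $A$. Hence Theorem 1 applies with $\gamma'=B\gamma$. By Theorem 2, the bias is at most $3B/n$ for all $A$ simultaneously. □

## B Proof of the Minimax Bounds

### B.1 Two-Point Reduction and Hard Tasks

**Lemma B.1.** *Suppose that the length-$m$ episode laws of $\tau_0,\tau_1\in\mathcal T_d$ are within $1/(2n)$ in total variation or in $\chi^2$ divergence. Suppose also that the means of some $h:\mathcal Z^N\to[0,1]$ under their length-$N$ laws differ by $\Delta$. Then $\mathcal E\ge\Delta/4$. In particular, $\mathcal E\gtrsim n^{-1/2}$.*

*Proof.* We have $h=h_A$ for $A(z_1,\dots,z_K)=h(z_1,\dots,z_K,\cdot)$ and $f(g,z)=g(z)$. By subadditivity or Pinsker's inequality, the two laws of $\mathbf S$ are within $1/2$ in total variation. The two risks of any estimator therefore sum to at least $\Delta/2$.

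For the last claim, take the tasks $\delta_0$ and $\delta_1$ and the function $h=z_N$. Give $\delta_1$ probability $1/2$ under $\tau_0$ and $1/2+(8n)^{-1/2}$ under $\tau_1$. □

In B.1–B.3, assume $d\ge4m$. Fix an odd prime $p>d$. Given an offset $o\in[r]$, a size $a\le d$ and secrets $b\in\{\pm1\}^N$, generate a task as follows.

* Choose a uniform $a$-subset $U$ of $\mathbb F_p\setminus\{0\}$.
* Independently for each $R\in[N]$, choose a uniform polynomial $P_R$ of degree less than $R$ with $P_R(0)=b_R$.
* Let the task be uniform on $\{(o,t,P_1(t),\dots,P_N(t)):t\in U\}$.

Any $R$ distinct samples determine $b_R$. The values of $P_R$ at fewer than $R$ nonzero points are uniform, whatever $b_R$ is.

Let $Y$ be the number of distinct samples among the first $m$, and let $W_R$ be the arrival time of the $R$-th distinct sample. Write $\mathbb P_a$ for their law, and $(a)_y=a(a-1)\cdots(a-y+1)$. Each pattern of coincidences among $w$ draws with $y$ distinct values has probability
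$$(a)_y/a^w.\tag{2}$$
Given the pattern, the labels $t$ form a uniform sequence of distinct nonzero elements, whatever $a$ is. Hence $(o,Y,b_1,\dots,b_Y)$ is a sufficient statistic of an episode for $(o,a,b)$.

Under $\mathbb P_d$, we have $W_R=R+\sum_{i=0}^{R-1}V_i$, where the $V_i$ are independent and $\mathbb P[V_i\ge k]=(i/d)^k$.

### B.2 Bounds from One Secret

**Lemma B.2.** *We have $\mathcal E\ge\frac14e^{-2\lambda}$. If $r\ge\min\{4\lambda,\,6\sqrt{\lambda\ln2n}\}$, then $\mathcal E\ge\frac18$.*

*Proof.* Fix $a=d$, the offset, and all secrets except $b_R$. Let the two environments have opposite values of $b_R$. Their episode laws are within $\mathbb P_d[W_R\le m]$ in total variation. The means of $h=\mathbf 1\{W_R\le N,\ b_R=1\}$ differ by $\mathbb P_d[W_R\le N]$.

First take $R=m+1$, so that the episode laws coincide. We have $\mathbb P_d[W_R=R]=\prod_{i\le m}(1-i/d)\ge e^{-2\lambda}$. Also $\mathbb E[W_R-R]=\sum_{i\le m}i/(d-i)\le2\lambda$, so $\mathbb P_d[W_R>N]\le2\lambda/r$. Lemma B.1 gives the first claim and the case $r\ge4\lambda$.

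Next take the least $R$ with $\mathbb P_d[W_R\le m]\le1/(2n)$, so that $2\le R\le m+1$. We have $\sum_{i\le m}\mathbb EV_i^2\le3\lambda$. Chernoff's method, with $e^{-s}\le1-s+s^2/2$ for $s\ge0$, gives
$$\mathbb P_d[W_{R-1}\le\mathbb EW_{R-1}-t]\le e^{-t^2/(6\lambda)}.$$
Minimality of $R$ thus implies $\mathbb EW_{R-1}\le m+\sqrt{6\lambda\ln2n}$. Since $\mathbb EV_{R-1}\le\sqrt\lambda$, Chebyshev's inequality gives $W_R<m+1+6\sqrt{\lambda\ln2n}$ with probability at least $1/2$. If $r\ge6\sqrt{\lambda\ln2n}$, then $W_R\le N$ on this event, and Lemma B.1 applies. □

### B.3 Bounds from Many Secrets

We now correlate the secrets with the support size $a$, using signed coefficients. These nearly cancel for secrets that have been revealed by time $m$, but add up for secrets revealed just afterwards.

**Lemma B.3.** *Let $\ell\ge1$ be an integer, $0<\eta\le1/(8\ell)$, $0\le\kappa\le1/4$ and $X=\ell^2\eta$. For $\ell<k\le2\ell$, put $v_k=1-k\eta$ and $\zeta_k=(v_k-\kappa)/(1-\kappa)$. There are reals $\alpha_k$ such that, with $\varphi(t)=\sum_k\alpha_k\zeta_k^t$ and $G(j)=\sum_k\alpha_kv_k^{-j}$:*

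**(i)** $\sum_k|\alpha_k|\le6X(8e)^\ell$;

**(ii)** $\sum_{t\ge0}\varphi(t)^2\le6X$;

**(iii)** *$G(j)\ge0$ for $j\ge1$, and for every $i\in[\ell]$,*
$$\sum_{j=1}^rG(j)\ge\Big(\frac{2X}{3i}\max\Big\{1,\frac ri\Big\}\Big)^i.$$

*Proof.* Define the $\alpha_k$ by the partial fraction expansion
$$\Pi(\zeta):=\prod_k\frac{1-\zeta_k\zeta}{\zeta_k-\zeta}=\Pi_\infty+\sum_k\frac{\alpha_k}{\zeta_k-\zeta},\qquad\Pi_\infty=\prod_k\zeta_k.$$
Note that $0<\zeta_k<1$ and $1-\zeta_k=k\eta/(1-\kappa)\le3\ell\eta$.

(i) Computing residues,
$$|\alpha_k|=(1-\zeta_k^2)\prod_{k'\ne k}\frac{1-\zeta_k\zeta_{k'}}{|\zeta_k-\zeta_{k'}|}\le6X\prod_{k'\ne k}\frac{k+k'}{|k-k'|}\le\frac{6X(4\ell)^{\ell-1}}{(k-\ell-1)!\,(2\ell-k)!}.$$
The sum over $k$ is at most $6X(8\ell)^{\ell-1}/(\ell-1)!\le6X(8e)^\ell$.

(ii) On the unit circle, $|\Pi|=1$ and $\Pi=\Pi_\infty-\sum_{t\ge0}\varphi(t)\zeta^{-t-1}$. By Parseval's identity,
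$$\sum_t\varphi(t)^2=1-\Pi_\infty^2\le2\sum_k(1-\zeta_k)\le6X.$$

(iii) Substitute $\zeta=(v-\kappa)/(1-\kappa)$ and expand at $v=0$. The partial fractions give
$$\Pi-\Pi_\infty=(1-\kappa)\sum_{j\ge1}G(j)v^{j-1}.$$
The $k$-th factor of $\Pi$ equals
$$1+\frac{1-2\kappa+v}{1-\kappa}\cdot\frac{k\eta}{v_k-v},$$
which dominates $1+\frac23\ell\eta/(1-v)$ coefficientwise. Since $\Pi_\infty\le1$, the series $\Pi-\Pi_\infty$ dominates $\binom\ell i(\frac23\ell\eta)^i(1-v)^{-i}$. The first $r$ coefficients of $(1-v)^{-i}$ sum to $\binom{r-1+i}i\ge\max\{1,r/i\}^i$. Finally, $\binom\ell i\ge(\ell/i)^i$. □

**Proposition B.1.** *There is a universal $c_1>0$ such that the following holds. If $\ell$ is an integer with $1\le\ell\le c_1\min\{\ln n,\lambda\}$, and $r\le J:=\sqrt{\lambda\ell}$, then*
$$\mathcal E\ge\frac c{\sqrt n}\exp\Big(c\frac{\ell^2}J+c\,\ell\sqrt{\frac rJ}\Big).$$

*Proof.* **Step 1: Parameters.** Take $c_1\le1/256$. Then $J\le\lambda\le m/4$, so $N\le2m\le d/2$. Put $\eta=\lceil d/J\rceil/d\in[1/J,2/J]$, so that $\ell\eta\le2\sqrt{\ell/\lambda}\le1/8$. Apply Lemma B.3 with $\kappa=m/d$. The numbers $a_k=dv_k$ are integers in $[3d/4,d)$.

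Let $u=\max\{X,\sqrt{rX}\}$, which is at most $\sqrt2\,\ell$. It suffices to prove $\mathcal E\gtrsim e^{cu}/\sqrt n$. By Lemma B.1 we may assume $u\ge5$. Then $rX\ge5$, and hence $\sqrt\lambda/r\le\ell^{3/2}$.

With expectations taken under $\mathbb P_d$, define
$$\mathcal R=\{R\in[N]:|\mathbb EW_R-m|\le r+6\sqrt\lambda\},\qquad\mathcal R_o=\{R\in\mathcal R:R\equiv o\bmod r\}.$$
The increments of $\mathbb EW_R$ are at least one, so $|\mathcal R_o|\le3+12\ell^{3/2}$.

**Step 2: The environments.** Put
$$\rho_k(y)=\frac{(a_k)_y}{(d)_y}\Big(\frac d{a_k}\Big)^m,\qquad\mu_R(a_k)=\frac{\alpha_k}{\rho_k(R)},\qquad\mu_R(d)=0,\qquad\varepsilon=\sqrt{\frac r{32Xn}}.$$
We first bound $\rho_k(R)$ from below for $R\in\mathcal R$. We have $\ln\rho_k(R)=F(t_k)-F(0)$, where
$$F(t)=\sum_{i<R}\ln(1-e^ti/d)+(m-R)t,\qquad t_k=-\ln v_k\le6\sqrt{\ell/\lambda}.$$
Here $F'(0)=m-\mathbb EW_R\ge-r-6\sqrt\lambda$. On $[0,t_k]$ we have $e^ti/d\le4i/(3d)\le2/3$, and so $F''\ge-24\lambda$. It follows that $\rho_k(R)\ge e^{-C\ell}$.

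By Lemma B.3(i) and $rX\le2\ell^2$,
$$\varepsilon\sum_{R\in\mathcal R_o}\sum_k|\mu_R(a_k)|\le\frac{e^{C\ell}}{\sqrt n}\le\frac12,$$
provided that $c_1$ is small enough. Let $\pi_o(a_k)=\varepsilon\sum_{R\in\mathcal R_o}|\mu_R(a_k)|$, and put the remaining mass on $d$. Thus $\pi_o(d)\ge1/2$.

For $\theta\in\{0,1\}$, the environment $\tau_\theta$ draws $o$ uniformly, draws $(a,b)$ with probability
$$2^{-N}\Big[\pi_o(a)+\theta\varepsilon\sum_{R\in\mathcal R_o}b_R\,\mu_R(a)\Big],$$
and then generates a task as in B.1. These probabilities are nonnegative and sum to one.

**Step 3: Episodes of length $m$ are close.** By (2), $\mathbb P_{a_k}[Y=y]=\rho_k(y)\,\mathbb P_d[Y=y]$. The sufficient statistic therefore has law
$$\frac{2^{-y}}r\Big[q_o(y)+\theta\varepsilon\,\mathbb P_d[Y=y]\sum_{R\in\mathcal R_o,\,R\le y}b_R\,g_R(y)\Big],$$
where $q_o(y)=\sum_a\pi_o(a)\mathbb P_a[Y=y]\ge\frac12\mathbb P_d[Y=y]$ and
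$$g_R(y)=\sum_k\alpha_k\prod_{i=R}^{y-1}\frac{a_k-i}{d-i}.$$

For $i\le m$, let $\xi_i$ be independent Bernoulli variables with means $(d-m)/(d-i)\in[3/4,1]$. Then $(a_k-i)/(d-i)=\mathbb E\,\zeta_k^{\xi_i}$, and so
$$g_R(y)=\mathbb E\,\varphi(\xi_R+\dots+\xi_{y-1}).$$
As $R$ decreases from $y$, this sum visits each integer at most $4/3$ times in expectation. Jensen's inequality and Lemma B.3(ii) give $\sum_{R\le y}g_R(y)^2\le8X$.

Under $\tau_0$ the signs $b_R$ are independent and uniform given $(o,Y)$. The sets $\mathcal R_o$ are disjoint. Hence the $\chi^2$ divergence of the episode law of $\tau_1$ from that of $\tau_0$ is at most
$$\frac{2\varepsilon^2}r\sum_y\mathbb P_d[Y=y]\sum_{R\le y}g_R(y)^2\le\frac{16\varepsilon^2X}r=\frac1{2n}.$$

**Step 4: The transfer errors differ.** Let
$$h=\frac12+\frac12\sum_{R\in\mathcal R_o}b_R\,\mathbf 1\{m<W_R\le N\}.$$
This is a function of the first $N$ samples; set it to $1/2$ on sequences that cannot occur. Since $W_{R+r}\ge W_R+r$, at most one term is nonzero, so $h\in[0,1]$. Its mean under $\tau_0$ is $1/2$.

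By (2), $\mathbb P_{a_k}[W_R=m+j]=\rho_k(R)\,v_k^{-j}\,\mathbb P_d[W_R=m+j]$. The mean of $h$ under $\tau_1$ therefore exceeds $1/2$ by
$$\Delta=\frac\varepsilon{2r}\sum_{j=1}^rG(j)\sum_{R\in\mathcal R}\mathbb P_d[W_R=m+j].$$
Sample $m+j$ is new with probability at least $1-N/d\ge1/2$. If $W_R=m+j$ for some $R\notin\mathcal R$, then $|W_R-\mathbb EW_R|>6\sqrt\lambda$. Since $\operatorname{Var}W_N\le8\lambda$, Kolmogorov's maximal inequality bounds the probability of such a deviation, for any $R\le N$, by $8/36$. Each inner sum is thus at least $1/4$.

Lemma B.3(iii) with $i=\lfloor u/5\rfloor\in[\ell]$ gives $\sum_{j\le r}G(j)\ge e^{u/5-1}$. Hence
$$\Delta\ge\frac{e^{u/5-1}}{8\sqrt{32\,n\,rX}}\gtrsim\frac{e^{u/5}}{u\sqrt n}\gtrsim\frac{e^{u/10}}{\sqrt n}.$$
Lemma B.1 completes the proof. □

### B.4 Proof of Theorems 4 and 5

**Proof of Theorem 4.** *Upper bound in (1).* Take $\ell=\lceil\ln n\rceil\le d$ and $J=\lfloor c_0m\sqrt{\ell/(d+\ell)}\rfloor$. Suppose first that $r,\ell\le J$. Then $J\asymp\sqrt{\lambda\ln n}$, so Theorem 2 gives $B\le Ce^{C\psi}$. The average of $\mathbf l^\circ(A,S_i)$ has expected error at most $B/\sqrt n+3B/n$.

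Otherwise $\max\{r,\ell\}\gtrsim\sqrt{\lambda\ln n}$, which implies $\psi\gtrsim\ln n$. The claim then follows from $\mathcal E\le1$.

*Lower bound in (1).* Take $\ell=\lfloor c_1\ln n/5\rfloor$. If $\ell=0$, then $n$ is bounded and Lemma B.1 suffices. Otherwise $J=\sqrt{\lambda\ell}\ge1$ and $\ell^2/J\asymp x$. There are three cases.

* If $r\le J$, apply Proposition B.1.
* If $J<r<6\sqrt{\lambda\ln2n}$, apply it with $\lfloor J\rfloor$ in place of $r$ and use monotonicity in $r$. This changes $\psi$ by at most a constant factor.
* If $r\ge6\sqrt{\lambda\ln2n}$, apply Lemma B.2.

*Part (2).* The lower bounds are in Lemma B.2. For the upper bound, let $r\le c_2\lambda$ with $c_2$ small, so that $c_2\lambda\ge1$. Use only $n'=\lceil e^{c_2\lambda}\rceil\le n$ episodes. For $n'$ we have $\psi\lesssim c_2^{5/4}\lambda$. Part (1) gives
$$\mathcal E\le C\exp\big(-c_2\lambda/2+Cc_2^{5/4}\lambda\big)\le Ce^{-c_2\lambda/4}.$$

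*The consequence.* In regime (1), $\psi$ is bounded exactly when $rx$ is bounded, and $(rx)^2=r^2d\ln^3n/m^2$. In regime (2), both $rx\ge\ln n$ and $\sqrt n\,\mathcal E\ge n^{1/10}/4$ diverge. □

**Proof of Theorem 5.** For any $h:\mathcal Z^N\to[0,1]$, the function $\beta h$ is the loss of a $\beta$-stable algorithm. Hence $\mathcal E_\beta\ge\beta\mathcal E$. The last example in Lemma B.1 ignores its support set, so also $\mathcal E_\beta\gtrsim n^{-1/2}$.

Conversely, let $A$ be $\beta$-stable, and let $h'$ be $h_A$ with its first argument fixed at an arbitrary point. Since $h'$ depends on only $m$ samples, its mean can be estimated with expected error at most $n^{-1/2}$. The function $(h_A-h'+\beta)/(2\beta)$ takes values in $[0,1]$, so the minimax error for its mean is at most $\mathcal E$. Combining the two estimates gives $\mathcal E_\beta\le n^{-1/2}+2\beta\mathcal E$. □
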